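# Stochastic bifurcation at arbitrarily weak noise in infinite FitzHugh-Nagumo ensembles with slow recovery and sublinear multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely many globally coupled FitzHugh-Nagumo (FN) units near a stable resting state with damping rate $k$. They are driven by independent Stratonovich noises of amplitude $\alpha x|x|^{s-1}$ ($0<s<1$) and by additive noise of strength $\theta\alpha^{1/(1-s)}$ ($\theta>0$). For couplings $J$ up to an explicit bound and for sufficiently slow recovery, we determine the exact threshold of collective oscillation. Above it, a periodic solution of amplitude of order $\alpha^{1/(1-s)}$ exists for every sufficiently small $\alpha>0$. At or below it, with zero input, oscillations on that scale vanish in the slow-recovery limit. As $\theta\to0$, the critical coupling tends to $k(1-2s)/s$ for $s<1/2$ and to zero for $s\ge1/2$. No moment closure is used.

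## 1. INTRODUCTION

Independent noises can make coupled excitable units oscillate together. Hasegawa [1] compared additive and multiplicative noise in FN ensembles by means of the augmented moment method (AMM). For the noise amplitude $\alpha x$, he found a wider oscillating region than for additive noise. He also wrote down moment equations for the amplitude $\alpha x|x|^{s-1}$, and asked how the bifurcation depends on the index $s$.

The closest earlier results are of three kinds.

(1) Van den Broeck, Parrondo and Toral [2] discovered that coupling can turn the Stratonovich drift into macroscopic order. Kawai et al. [3] obtained macroscopic limit cycles from this mechanism by cumulant dynamics. For units with one variable, the case $s=1$ has been analysed in detail [4].

(2) Scheutzow [5] proved that noise can create periodic laws in specially constructed mean-field diffusions. For the FN model, Luçon and Poquet [6] proved the existence of stable cycles induced by additive noise. They require coupling and noise to dominate the local dynamics, so that the population is nearly Gaussian.

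(3) For additive noise and sufficiently weak coupling, Mischler, Quiñinao and Touboul [7] proved uniqueness and stability of the stationary state.

We ask how far the advantage of multiplicative noise found in [1] can be pushed. How little noise, and how little coupling, will make a resting ensemble oscillate? We answer this for infinite ensembles with slow recovery and a small additive noise component. For $0<s<1$ there is no positive threshold in $\alpha$. The sharp lower bound on the coupling, for oscillations on the scale of the single-unit fluctuations, is

$$
J_c(s)=\begin{cases}k(1-2s)/s,&0<s<1/2,\\ 0,&1/2\le s<1.\end{cases}\tag{1}
$$

Section 2 defines the model and collects its basic properties. Section 3 states and proves the bifurcation theorems. Section 4 compares them with the AMM and with other indices, and Sec. 5 concludes. Two technical lemmas are proved in the appendices.

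## 2. FN ensembles with sublinear noise

### 2.1 The model and its scaling

The $N=\infty$ version of the model of [1] is

$$
\begin{aligned}
dx&=[F(x)-cy+I+J(\mu-x)]\,dt+\alpha G(x)\circ dW_1+\beta\,dW_2,\\
dy&=\varepsilon(bx-d\,y)\,dt,\qquad\qquad \mu(t)=\mathbb E\,x(t).
\end{aligned}\tag{2}
$$

Here $W_1,W_2$ are independent Brownian motions, $F(x)=a_3x^3+a_2x^2-kx$, and $G(x)=x|x|^{s-1}$ with $0\le s<1$. For $s=0$ we take $G=1$. The factor $\varepsilon\le1$ sets the speed of recovery. Throughout, $a_3<0$, the constants $k,b,c,d$ are positive, and

$$
\frac{a_2^2}{4|a_3|}-k<\frac{bc}{d},\qquad 0<J\le\frac{bc}{d}.\tag{3}
$$

The first condition says that the origin is the only equilibrium of an isolated unit at $I=0$. The coefficients of [1] satisfy it, with $k=0.05$ and $bc/d=5$.

The fluctuations at rest have size $\ell=\alpha^{1/(1-s)}$. We put

$$
\beta=\theta\ell,\qquad I=\iota\ell,\qquad K=k+J,\qquad B=bc,\tag{4}
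$$

with $\theta>0$ and $\iota$ fixed, and $\ell\le1$. From now on $x$ and $y$ stand for $x/\ell$ and $(cy-I)/\ell$, and $m=\mu/\ell$. Combining the two noises gives

$$
\begin{aligned}
dx&=(U-Kx)\,dt+\sigma(x)\circ dW, & U&=Jm-y+r(x),\\
dy&=\varepsilon(Bx-d\,y-d\,\iota)\,dt, & r(x)&=a_2\ell x^2+a_3\ell^2x^3,
\end{aligned}\tag{5}
$$

where $\sigma^2=|x|^{2s}+\theta^2$. The noise contributes $\frac12(\sigma\partial_x)^2$ to the generator, as in the Fokker-Planck equation of [1].

Since $\sigma$ need not be differentiable at $0$, we define Eq. (5) through the coordinate $\xi=\int_0^x dx'/\sigma$. In it,

$$
d\xi=\frac{U-Kx}{\sigma(x)}\,dt+dW,\tag{6}
$$

and the drift is continuous. A *solution* means a weak solution whose initial law has finite twelfth moments. Existence and uniqueness are shown in Appendix A.

Unless stated otherwise, the positive constants $C,\kappa,\lambda$ are independent of $\varepsilon$ and $\alpha$.

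### 2.2 Static response

If $U$ is replaced by a constant $a$, then $x$ has generator $L_a=(a-Kx)\partial_x+\frac12(\sigma\partial_x)^2$. Its stationary density is

$$
p_a(x)\propto\frac1{\sigma(x)}\exp\Big[a\,w(x)-\int_0^x\frac{2Kx'}{\sigma(x')^2}dx'\Big],\qquad w(x)=\int_0^x\frac{2\,dx'}{\sigma(x')^2}.\tag{7}
$$

Write $\langle\cdot\rangle_a$ for the average over $p_a$. Let $h=\frac12\sigma\sigma'=\frac s2\,\mathrm{sgn}(x)|x|^{2s-1}$ be the Stratonovich drift, and define

$$
M(a)=\langle x\rangle_a,\qquad \phi(a)=JM(a)-a,\qquad \Lambda=\langle hw\rangle_0 .\tag{8}
$$

The functions $M$ and $\phi$ are odd and analytic. The number $\Lambda$ depends only on $s,\theta,K$.

From Eq. (7), $(\sigma^2p_a/2)'=(a-Kx+h)p_a$. Integration gives $KM(a)=a+\langle h\rangle_a$, and hence

$$
\phi(a)=\langle h-kx\rangle_a,\qquad \phi'(0)=\frac{J\Lambda-k}{K}.\tag{9}
$$

The Poisson equation $L_a\psi_a=M(a)-x$ is solved by

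$$
\psi_a'(x)=\frac{2}{\sigma(x)^2p_a(x)}\int_x^\infty[x'-M(a)]\,p_a(x')\,dx'.\tag{10}
$$

This function is positive and jointly continuous in $(a,x)$, and $\sigma\psi_a'$ is $C^1$. By l'Hôpital's rule, $\psi_a'\to1/K$ as $|x|\to\infty$, locally uniformly in $a$. Thus, for bounded $a$,

$$
C^{-1}\le\psi_a'\le C.\tag{11}
$$

Averaging $L_{a'}\psi_a$ over $p_{a'}$ yields $M(a')-M(a)=(a'-a)\langle\psi_a'\rangle_{a'}$. The mass of $p_a$ escapes to $+\infty$ as $a\to\infty$, because $w$ is strictly increasing. Therefore

$$
M'(a)=\langle\psi_a'\rangle_a>0,\qquad \lim_{a\to\infty}\frac{\phi(a)}a=\frac JK-1<0.\tag{12}
$$

**Lemma 1.** *(i) If $J\Lambda\le k$, then $\phi(a)<0$ for $a>0$.*

*(ii) If $J\Lambda>k$, then $\phi_*=\max_{a>0}\phi(a)$ is positive. It is attained at a single point $u_1$, where $\phi''<0$. The only other real root of $\phi=\phi_*$ is a point $-u_2<-u_1$. On $[u_1,u_2]$ the function $\phi$ decreases strictly from $\phi_*$ to $-\phi_*$, and $\phi<-\phi_*$ beyond $u_2$.*

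*Proof.* For any constant $Y$, the function $h(x)-kx-Y$ changes sign at most three times. Indeed, for $s\le1/2$ it decreases on each half-line. For $s>1/2$ it is continuous and has three intervals of monotonicity.

By Eq. (9), $\phi(a)-Y$ equals a positive analytic function times

$$
\int(h-kx-Y)\,e^{aw(x)}p_0(x)\,dx .
$$

Descartes' rule for Laplace transforms [8] says that the real zeros of such an integral, counted with multiplicity, are no more numerous than the sign changes of the integrand. So $\phi=Y$ has at most three roots, counted with multiplicity.

If $\phi'(0)=0$, the origin is a triple zero and there is no other. If $\phi'(0)<0$, a positive zero would force five zeros, by oddness and Eq. (12). This proves (i).

In case (ii), a maximizer $u_1$ is at least a double root of $\phi=\phi_*$, and Eq. (12) provides a negative root $-u_2$. These exhaust the count. The function $\phi$ has exactly one positive zero, so $u_1<u_2$. Each value $|Y|<\phi_*$ is taken in each of $(-u_2,-u_1)$, $(-u_1,u_1)$ and $(u_1,u_2)$, hence exactly once in each. The remaining claims follow. ∎

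### 2.3 Properties of time-dependent solutions

Call a solution *tame* if, for all $t\ge0$,

$$
\mathbb E(x^4+y^4)\le C_0,\qquad \mathbb E\,r(x)^4\le\varepsilon .\tag{13}
$$

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Let $\varepsilon$ be small and $\alpha<\alpha_0(\varepsilon)$. The following hold with $C_0$ independent of $\varepsilon$ and $\alpha$.*

*(i) There is a convex, weakly compact, forward-invariant set $\mathcal S$ of laws of $(x,y)$. Solutions starting in it are tame and depend continuously on the initial law. The set may be chosen to contain the point mass at the origin and, for a prescribed $a$, the law $p_a\otimes\delta_0$.*

*(ii) A solution with $\limsup_{t\to\infty}|m|\le R$ is tame after a time shift. Here $C_0$ and $\alpha_0$ depend on $R$.*

**Lemma 3.** *Given $C_0$, there is a positive function $\omega(\varepsilon)$, tending to zero with $\varepsilon$, such that tame solutions satisfy*

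$$
\operatorname{Var}y(t)\le e^{-2\varepsilon d\,t}\operatorname{Var}y(0)+\omega(\varepsilon).\tag{14}
$$

Thus all units eventually feel nearly the same input. Put

$$
Y=\mathbb E\,y,\qquad u=Jm-Y,\qquad\text{so that}\qquad Y'=\varepsilon(Bm-d\,Y-d\,\iota).\tag{15}
$$

Let $\delta=\sup_t(\operatorname{Var}y)^{1/2}+\varepsilon^{1/4}$. For tame solutions, $\mathbb E|U-u|\le\delta$.

We now compare the law $P_t$ of $x(t)$ with $p_a$. Define

$$
D_a^\pm(t)=\int\Big[P_t\big((x,\infty)\big)-\int_x^\infty p_a\Big]_\pm dx ,
$$

where $[\cdot]_\pm$ are the positive and negative parts. This is the least value of $\mathbb E[x-x^a]_\pm$ over couplings with $x^a\sim p_a$, and the quantile coupling attains it. The sum $D_a^++D_a^-$ is the Wasserstein distance $\mathcal W_1$. The difference is $m-M(a)$, so

$$
u-a=\phi(a)-Y+J(D_a^+-D_a^-).\tag{16}
$$

**Lemma 4.** *Consider a tame solution and a bounded range of $a$. If $\pm(u-a)\le0$ on $[t_0,t]$, then*

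$$
D_a^\pm(t)\le Ce^{-\lambda(t-t_0)}D_a^\pm(t_0)+C\delta .\tag{17}
$$

*Proof.* We measure distance through $\psi_a$, following the coupling method of Chen and Wang [9]. Couple $x$ and $x^a$ optimally at time $t_0$. Let $x^a$ evolve with the constant input $a$ and the same Brownian motion. This is possible because a scalar equation with unit noise and locally bounded drift of linear growth has a strong solution [10].

The process $Z=\psi_a(x)-\psi_a(x^a)$ obeys

$$
dZ=[-(x-x^a)+(U-a)\psi_a'(x)]\,dt+[(\sigma\psi_a')(x)-(\sigma\psi_a')(x^a)]\,dW .
$$

Its noise coefficient is locally $O(|Z|)$, so its local time at zero vanishes. Tanaka's formula and Eq. (11) give $\frac{d}{dt}\mathbb E[Z]_\pm\le-\lambda\,\mathbb E[Z]_\pm+C\delta$. Integrate and use Eq. (11) again. ∎

**Limit profiles.** Take $\varepsilon_j\to0$, tame solutions with a common $C_0$ and with $\delta_j\to0$, and times $t_j\to\infty$. Itô's formula for $\psi_0(x)$ gives $\mathbb E|x(t)-x(t')|\le C|t-t'|^{1/2}$ for $|t-t'|\le1$. By Eq. (13) and the Arzelà-Ascoli theorem, a subsequence of the laws $P_{t_j+t}$ converges in $\mathcal W_1$, locally uniformly in $t\in\mathbb R$. Along a further subsequence, $Y(t_j+t)$ tends to a constant.

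We call the limit a *profile* and keep the notation $P_t,m,u,Y$ for it. A profile has bounded moments and satisfies Eqs. (16) and (17) with $\delta=0$. Passing to the limit in the integrated Itô formula also gives

$$
\frac d{dt}\mathbb E\,\psi_a(x)=M(a)-m+(u-a)\,\mathbb E\,\psi_a'(x).\tag{18}
$$

**Lemma 5.** *Every profile has the following properties.*

*(i) For $a=\sup_{\mathbb R}u$ we have $D_a^+\equiv0$, $m\le M(a)$ and $\phi(a)\ge Y$.*

*(ii) For $a=\inf_{\mathbb R}u$ we have $D_a^-\equiv0$, $m\ge M(a)$ and $\phi(a)\le Y$.*

*(iii) For $a=\limsup_{t\to+\infty}u$ we have $\phi(a)\ge Y$.*

*Proof.* For (i) and (ii), let $t_0\to-\infty$ in Eq. (17), and take the supremum or infimum in Eq. (16). For (iii), Eq. (17) gives $D^+_{a+\eta}(t)\to0$ for each $\eta>0$. Then Eq. (16) gives $-\eta\le\phi(a+\eta)-Y$. Let $\eta\to0$. ∎

## 3. STOCHASTIC BIFURCATION

### 3.1 Oscillating versus non-oscillating states

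The velocity of $Y/\varepsilon$ on the curve $m=M(a)$, $Y=\phi(a)$ is

$$
Q(a)=BM(a)-d\,\phi(a)-d\,\iota=(B-Jd)M(a)+d\,(a-\iota).\tag{19}
$$

It is increasing, by Eq. (3). When $J\Lambda>k$, put $\iota_c=u_1+(B/d-J)M(u_1)>0$. Then $|\iota|<\iota_c$ means $Q(-u_1)<0<Q(u_1)$.

**Theorem 1.** *Assume Eqs. (3) and (4), with $0<s<1$, $\theta>0$, $J\Lambda>k$ and $|\iota|<\iota_c$. For each sufficiently small $\varepsilon$ there is $\alpha_0(\varepsilon)>0$ such that, for every $0<\alpha<\alpha_0(\varepsilon)$, Eq. (2) has a nonstationary solution with a periodic law. Its mean $\mu$ and period $T$ satisfy*

$$
\frac{\max\mu}{\alpha^{1/(1-s)}}\to M(u_2),\qquad \frac{\min\mu}{\alpha^{1/(1-s)}}\to-M(u_2),\tag{20}
$$

$$
\varepsilon T\to\int_{u_1}^{u_2}|\phi'(a)|\Big[\frac1{Q(a)}+\frac1{|Q(-a)|}\Big]da\tag{21}
$$

*as $\varepsilon\to0$, uniformly in these $\alpha$.*

**Theorem 2.** *Assume Eqs. (3) and (4), with $0\le s<1$, $\theta>0$, $J\Lambda\le k$ and $I=0$. Let $0<\eta<R$. For each sufficiently small $\varepsilon$ and all $0<\alpha<\alpha_0(\varepsilon)$, every solution satisfies*

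$$
\limsup_{t\to\infty}|\mu|\le R\,\alpha^{1/(1-s)}\quad\Longrightarrow\quad\limsup_{t\to\infty}|\mu|\le\eta\,\alpha^{1/(1-s)}.\tag{22}
$$

*For large $R$, the left side holds for the ensemble started at rest.*

**Theorem 3.** *Fix $K>0$ and let $\theta\to0$.*

*(i) For $0<s<1/2$, $\Lambda\to s/(1-2s)$. Moreover, $\Lambda<s/(1-2s)$ for every $\theta>0$.*

*(ii) For $s=1/2$, $\Lambda=\ln(1/\theta)+O(1)$.*

*(iii) For $1/2<s<1$, with $\nu=(2s-1)/(2-2s)$,*

$$
\Lambda\sim\frac{\sqrt\pi\;\Gamma(\nu+\frac12)}{2\sin(\pi/2s)}\Big(\frac{1-s}K\Big)^{\nu}\,\theta^{-(2-1/s)}.\tag{23}
$$

*Consequently, with $J_c$ given by Eq. (1), the condition $J\Lambda>k$ holds for all small $\theta$ if $J>J_c(s)$, and for no $\theta$ if $J\le J_c(s)$.*

### 3.2 The case of $J\Lambda\le k$

*Proof of Theorem 2.* Suppose that $\varepsilon_j\to0$ and that the corresponding solutions have $\eta<\limsup_t|m|\le R$. By Lemmas 2 and 3, after time shifts they are tame with $\delta_j\to0$.

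Consider any profile of this sequence. If $Y\ge0$, Lemmas 5(i) and 1(i) give $\sup u\le0$, hence $m\le0$. Likewise $Y\le0$ gives $m\ge0$. So every profile has $mY\le0$, and has $m\equiv0$ if $Y=0$.

It follows that $\limsup_{t\to\infty}mY\le o(1)$ as $j\to\infty$. Since $(Y^2)'=2\varepsilon(BmY-d\,Y^2)$, also $\limsup_{t\to\infty}|Y|=o(1)$. Choose late times $t_j$ with $|m(t_j)|>\eta$. They produce a profile with $Y=0$ and $|m(0)|\ge\eta$, a contradiction. The last assertion follows from Lemma 2(i). ∎

### 3.3 The case of $J\Lambda>k$

We show that the ensemble follows the outer branches of $Y=\phi(u)$ and jumps between them. The main point is that a population which has started to leave a fold cannot return to it.

**Lemma 6.** *A profile with $Y\ge\phi_*$ and $0<u(0)<u_1$ has $Y=\phi_*$ and $\limsup_{t\to\infty}u\le-u_2$.*

*Proof.* The number $\sup u$ is positive, and $\phi(\sup u)\ge Y\ge\phi_*$. Hence $Y=\phi_*$, $\sup u=u_1$ and $D^+_{u_1}\equiv0$. Put $\psi=\psi_{u_1}$ and

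$$
\Delta=u_1-u=J[M(u_1)-m]=J\,\mathcal W_1(P_t,p_{u_1}),\qquad \Psi=\langle\psi\rangle_{u_1}-\mathbb E\,\psi(x).
$$

The two laws are stochastically ordered, so Eq. (11) gives $\Delta/C\le\Psi\le C\Delta$. Since $\phi'(u_1)=0$, Eq. (12) gives $\langle\psi'\rangle_{u_1}=1/J$. Equation (18) now reads

$$
\frac{d\Psi}{dt}=\Delta\,\big[\mathbb E\,\psi'(x)-\langle\psi'\rangle_{u_1}\big].\tag{24}
$$

As $\psi'$ is bounded and uniformly continuous, the bracket tends to zero with $\Delta$. Thus $|d\Psi/dt|=o(\Psi)$ as $\Psi\to0$, so any return to the fold is slower than exponential.

Suppose that $\inf_{t>0}\Delta=0$. For small $\rho$, let $t_\rho$ be the first positive time with $\Delta=\rho$. The preceding estimate implies $t_\rho/\ln(1/\rho)\to\infty$ as $\rho\to0$. Apply Eqs. (16) and (17) on $[0,t_\rho]$ with $a=u_1-\rho$. Using $\phi''(u_1)<0$, we obtain

$$
0\le\phi(u_1-\rho)-\phi_*+Ce^{-\lambda t_\rho}\le-\kappa\rho^2+o(\rho^2),
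$$

which is impossible.

So $a=\limsup_{t\to\infty}u$ is smaller than $u_1$. Lemma 5(iii) gives $\phi(a)\ge\phi_*$, and Lemma 1 gives $a\le-u_2$. ∎

*Proof of Theorem 1.* Fix a small $\eta>0$, independent of $\varepsilon$. Let $\mathcal K_+$ be the set of laws in $\mathcal S$ with

$$
Y=0,\qquad \mathbb E\,y^2\le\omega(\varepsilon)^{1/2},\qquad D^-_{u_1}\le\eta .\tag{25}
$$

Define $\mathcal K_-$ by replacing the last condition with $D^+_{-u_1}\le\eta$. The set $\mathcal K_+$ is convex and weakly compact, and it contains $p_{u_1}\otimes\delta_0$. By Lemma 3, solutions starting in either set have $\delta=o(1)$.

We claim that the evolution carries $\mathcal K_+$ into $\mathcal K_-$ at the next zero of $Y$. It suffices to prove this along a subsequence of any given sequence with $\varepsilon\to0$, $\alpha<\alpha_0(\varepsilon)$ and initial laws in $\mathcal K_+$. The same remark makes all the limits below uniform.

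**The upper branch.** At $t=0$, Eq. (16) gives $u>u_1$. Let $t_0$ be the first time with $u=u_1$. Until then, Lemma 4 gives

$$
D^-_{u_1}\le C\eta e^{-\lambda t}+C\delta,\qquad m\ge M(u_1)-C\eta .\tag{26}
$$

Therefore $Y'\ge\varepsilon Q(u_1)/2$ whenever $t\le t_0$ and $Y\le\phi_*$. Equation (15) can also be written as

$$
Y'=\varepsilon\Big[Q(u_1)+\frac BJ(u-u_1)+\Big(\frac BJ-d\Big)(Y-\phi_*)\Big].\tag{27}
$$

So the same lower bound on $Y'$ holds whenever $u\ge u_1-\eta$ and $Y\ge\phi_*-\eta$. Since $Y$ is bounded, $t_0\le C/\varepsilon$.

At $t_0$, Eqs. (16) and (26) give $Y\ge\phi_*-C\eta e^{-\lambda t_0}-C\delta\ge\phi_*/2$. As $|Y'|\le C\varepsilon$, this forces $t_0\ge\kappa/\varepsilon$. Hence $Y(t_0)\ge\phi_*-o(1)$. By Eq. (27), $Y$ keeps rising at rate at least $\varepsilon Q(u_1)/2$ until the first time $t_1$ with $u=u_1-\eta$. Again $t_1\le C/\varepsilon$.

**The jump.** Lemma 6 applies to the profile centered at $t_1$. In that profile $Y=\phi_*$, and eventually $u<-u_1$. By Eq. (17), $D^+_{-u_1}\to0$ there. Along the subsequence we therefore find $t_2=t_1+O(1)$ such that

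$$
D^+_{-u_1}(t_2)\le\eta,\qquad Y=\phi_*+o(1)\ \text{ on }[t_1,t_2].
$$

**The lower branch.** Equation (16) gives $u+u_1\le-\phi_*-Y+JD^+_{-u_1}$. Together with Lemma 4, this shows that $u<-u_1$ from $t_2$ onward, for as long as $Y\ge0$. During this time $m\le-M(u_1)+C\eta$, and so $Y'\le\varepsilon Q(-u_1)/2<0$.

Thus $Y$ first returns to zero at a time $t_3$ with $\kappa/\varepsilon\le t_3-t_2\le C/\varepsilon$, and it does so transversally. At $t_3$, Lemmas 3 and 4 give

$$
\mathbb E\,y^2\le e^{-2d\kappa}\omega^{1/2}+\omega\le\omega^{1/2},\qquad D^+_{-u_1}=o(1).
$$

The law is then in $\mathcal K_-$, as claimed.

**Closing the cycle.** Reversing the signs of $x,y,\iota,a_2$ shows that $\mathcal K_-$ is carried into $\mathcal K_+$. The zeros of $Y$ are transversal, so the return times are continuous functions of the initial law. We obtain a continuous map of $\mathcal K_+$ into itself. The Schauder-Tychonoff theorem gives a fixed point, which is the required periodic solution.

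**Amplitude and period.** We have shown that the extreme values of $Y$ tend to $\pm\phi_*$. Consider a profile with $|Y|<\phi_*$, taken in the rising part of the cycle. It has $u\ge u_1$ at all times. By Lemmas 5 and 1, both $\sup u$ and $\inf u$ equal the root $a\in(u_1,u_2)$ of $\phi(a)=Y$.

Hence $m=M(a)+o(1)$ and $Y'=\varepsilon[Q(a)+o(1)]$ on the rising part, locally uniformly in $|Y|<\phi_*$. The falling part is treated in the same way. By the bounds on $Y'$ above, the time spent within $\eta'$ of $\pm\phi_*$ is at most $[C\eta'+o(1)]/\varepsilon$. Integrating $dY/Y'$ and letting $\eta'\to0$ gives Eq. (21).

The same description shows that $m$ comes arbitrarily close to $\pm M(u_2)$. Every profile has $|Y|\le\phi_*$, hence $|m|\le M(u_2)$ by Lemmas 5 and 1. This proves Eq. (20). ∎

### 3.4 Dependence on the index $s$

*Proof of Theorem 3.* By definition,

$$
hw=s|x|^{2s-1}\int_0^{|x|}\frac{dv}{v^{2s}+\theta^2}.\tag{28}
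$$

For $\theta\le1$ and $a=0$, the right side of Eq. (7) is at most $C|x|^{-s}\exp(-\kappa|x|^{2-2s})$. As $\theta\to0$, it tends to $|x|^{-s}e^{-\tau}$ with $\tau=K|x|^{2-2s}/(1-s)$. In the limiting law, $\tau$ has the gamma distribution of shape $1/2$. We apply dominated convergence in each case.

For $s<1/2$, Eq. (28) is smaller than $s/(1-2s)$ and tends to this constant. For $s=1/2$, it equals $\ln(1/\theta)+\frac12\ln(\theta^2+|x|)$. For $s>1/2$, rescaling $v$ by $\theta^{1/s}$ shows that

$$
\theta^{2-1/s}\,hw\ \uparrow\ \frac{\pi|x|^{2s-1}}{2\sin(\pi/2s)} .
$$

The limiting mean of $|x|^{2s-1}$ is $[(1-s)/K]^\nu\,\Gamma(\nu+\frac12)/\sqrt\pi$, which gives Eq. (23). ∎

## 4. DISCUSSION

In the $I$-$\alpha$ diagrams of [1], the oscillating region meets $\alpha=0$ in the interval of inputs for which the deterministic unit already oscillates. For slow recovery and $\beta=\theta\alpha^{1/(1-s)}$, Theorem 1 gives a region of a different kind. It is the cusp $|I|<\iota_c\,\alpha^{1/(1-s)}$, whose tip lies at a linearly stable resting state. The oscillations in it are subthreshold, and their size is comparable to the fluctuations of one unit. With $k=0.05$, Eq. (1) gives $J_c=0.4$, $0.1$ and $0.025$ for $s=0.1$, $0.25$ and $0.4$.

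The role of $s=1/2$ can be read from Eq. (7). An input $a$ changes the ratio $p_a(x)/p_a(-x)$ by the factor $e^{2aw(x)}$. As $\theta\to0$, $w(x)$ stays finite exactly when $|x|^{-2s}$ is integrable at the origin. For $s\ge1/2$, the zero of the multiplicative noise acts as a rectifier, so a tiny mean field selects the sign of almost all units. Additive noise limits this sensitivity at the rates given in Theorem 3.

The stability test of [1] cannot be applied at this point. For $0<s<1$, its Eq. (A2) is not differentiable at $\mu_1=0$, so the AMM has no Jacobian matrix there. The quantity $\Lambda$ averages over the singularity of $G$, whereas the AMM expands $G$ about the mean.

The two indices studied in detail in [1] behave differently. For $s=0$ we have $\Lambda=0$, and Theorem 2 applies to every $J$ in Eq. (3). For $s=1$, $I=\beta=0$ and small $\varepsilon$, the resting state stays stable under weak noise. To see this, evaluate the functions $H$ and $V$ of Appendix A at the unscaled point $(x,cy)$. The noise contributes $O(\alpha^2H)$ and $O(\alpha^2V^{3/2})$ to the drifts of $H$ and $V^{3/2}$. So for small $\alpha$, with constants depending on $\varepsilon$,

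$$
(\mathbb EH)'\le-\kappa\,\mathbb EH+C\,\mathbb EV^{3/2},\qquad (\mathbb EV^{3/2})'\le-\kappa\,\mathbb EV^{3/2}+C(\mathbb EH)^{3/2}.
$$

Sufficiently small initial moments therefore decay exponentially.

## 5. CONCLUSION

For infinite FN ensembles satisfying Eqs. (3) and (4), with sufficiently slow recovery, we have proved the following.

(a) If $0<s<1$ and $J\Lambda>k$, arbitrarily weak noise produces a collective periodic solution near rest. Its limiting amplitude and period are given by Eqs. (20) and (21).

(b) At $I=0$, the condition $J\Lambda>k$ is sharp for oscillations of order $\alpha^{1/(1-s)}$. Optimizing over the additive noise gives the critical coupling (1), which vanishes for $s\ge1/2$.

The order of the choices matters: first $s,J,\theta$, then $\varepsilon$, and last $\alpha$. We have no numerical bound on $\varepsilon$, so the particular recovery rate used in [1] is not shown to be covered. Uniqueness and asymptotic stability of the periodic solution, finite $N$, and the degenerate case $\beta=0$ are not treated.

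## Appendix A: Existence and moment bounds

**Existence and uniqueness.** Let $m$ be a given continuous function. Then $y$ is an explicit functional of its initial value and the path of $x$. Girsanov's theorem gives weak existence and uniqueness for Eq. (6) up to exit times.

Put $H=\varepsilon Bx^2+y^2$. The generator $\mathcal L$ of Eq. (5) satisfies

$$
\mathcal LH=\varepsilon\big[2B(Jmx-Kx^2+xr)+B(\sigma^2+2xh)-2d\,y(y+\iota)\big].\tag{A1}
$$

Here $xr\le Cx^2$ and $\sigma^2+2xh=o(x^2)$ at infinity. Applying Itô's formula to powers of $1+H$ excludes explosion and propagates moments.

For two inputs $m_1,m_2$, the relative entropy of the path laws is at most $(J^2/2\theta^2)\int|m_1-m_2|^2dt$. Entropy bounds the squared Hellinger distance. By the Cauchy-Schwarz inequality, the resulting means of $x$ differ by at most a constant times $(\int|m_1-m_2|^2dt)^{1/2}$. So $m\mapsto\mathbb Ex$ is a contraction on short intervals. Equation (A1) and $m^2\le\mathbb Ex^2$ extend the solution to all times.

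Tightness, continuity of the coefficients in Eq. (6), and uniqueness give continuous dependence on initial laws with bounded twelfth moments, locally uniformly in time.

**A Lyapunov function for the cubic term.** In this and the next step, constants may depend on $\varepsilon$ but not on $\ell$. Consider the planar vector field

$$
f(x,y)=\big(F(x)-Jx-y,\ \varepsilon(Bx-d\,y)\big).
$$

By Eq. (3), its only zero is the origin. We have $f\cdot\nabla H\le-\kappa H$ near the origin and outside a large ellipse.

By symmetry, assume $a_2\ge0$, so that $F(x)-Jx\ge K|x|$ for $x\le0$. The wedge $\{x\le0,\ y\ge K|x|/2\}$ is forward invariant for small $\varepsilon$. Indeed, $x'<0$ on its vertical side, and on the other side

$$
(y+Kx/2)'\ge|x|\,[K^2/4-\varepsilon(B+dK/2)]>0 .
$$

No periodic orbit can therefore surround the origin. By the Poincaré-Bendixson theorem, the origin attracts every orbit.

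Choose a smooth $\chi\ge0$, compactly supported in some set $\{0<H<H_1\}$, with $f\cdot\nabla H+\kappa H\le\chi$. Let $q(z)$ be the time integral of $\chi$ along the forward orbit of $z$. It is smooth, vanishes near the origin, and satisfies $f\cdot\nabla q=-\chi$. Set

$$
V=H+\zeta(H)\,q+A\,\Theta(H).
$$

Here $\zeta$ is a smooth cutoff, equal to $1$ below $2H_1$ and to $0$ above $3H_1$. The smooth nondecreasing function $\Theta$ vanishes below $H_1$ and has slope $1$ above $2H_1$. For large $A$,

$$
V\asymp|z|^2,\qquad|\nabla V|\le C|z|,\qquad|\nabla^2V|\le C,\qquad f\cdot\nabla V\le-\kappa V.\tag{A2}
$$

The same bounds hold for $V_\ell(z)=V(\ell z)/\ell^2$ and $f_\ell(z)=f(\ell z)/\ell$.

**Smallness of $r$.** To remove the singularity of $h$, choose $g\in C^1$ with $g(x)=x$ for $|x|\ge1$, $|g'-1|\le\eta_0$, and $\sigma g'$ locally Lipschitz. For any $\eta_0>0$, this is achieved by taking $g'=\sigma(0)/\sigma$ in a small neighborhood of $0$.

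The process $\hat z=(g(x),y)$ has noise coefficient $O(1+|x|^s)$. Its drift differs from $f_\ell(\hat z)$ by at most $\eta_0|y|+C(1+|m|+|x|^s)$. For small $\eta_0$, Eq. (A2) and Young's inequality give, in integrated form,

$$
\frac d{dt}\mathbb EV_\ell(\hat z)^6\le-\kappa_\varepsilon\,\mathbb EV_\ell(\hat z)^6+C_\varepsilon(1+m^{12}).\tag{A3}
$$

We also have

$$
\mathbb E\,r^4\le C_\varepsilon\ell^4\,[1+\mathbb EV_\ell(\hat z)^6].\tag{A4}
$$

**Proof of Lemma 2.** While $\mathbb E\,r^4\le1$, Itô's formula and Young's inequality give the following bounds, with constants independent of $\varepsilon$:

$$
\begin{aligned}
(\mathbb EH)'&\le\varepsilon\,(C-\kappa\,\mathbb EH), & (\mathbb Ex^2)'&\le C(1+\mathbb EH)-k\,\mathbb Ex^2,\\
(\mathbb EH^2)'&\le\varepsilon\,[C(1+m^4)-\kappa\,\mathbb EH^2], & (\mathbb Ex^4)'&\le C(1+m^4+\mathbb EH^2)-k\,\mathbb Ex^4 .
\end{aligned}\tag{A5}
$$

The first line uses $Jm^2-K\,\mathbb Ex^2\le-k\,\mathbb Ex^2$. The bound for $H^2$ uses $(\partial_xH)^2\le4\varepsilon BH$.

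Choose successively large bounds $R_1,\dots,R_4$ for $\mathbb EH,\mathbb Ex^2,\mathbb EH^2,\mathbb Ex^4$ that are preserved by Eq. (A5). Next choose a large bound $R_5(\varepsilon)$ for $\mathbb EV_\ell(\hat z)^6$ that is preserved by Eq. (A3) while $m^2\le2R_2$. Finally, take $\ell$ so small that this bound and Eq. (A4) imply $\mathbb E\,r^4\le\varepsilon$.

Let $\mathcal S$ be the set of laws satisfying these five bounds. They persist while $m^2\le2R_2$, and they imply $m^2\le R_2$. By continuity of $m$, they persist forever. This proves (i).

For (ii), Eqs. (A3) and (A4) give $\mathbb E\,r^4\le\varepsilon$ at late times when $\ell$ is small. The second line of Eq. (A5) then gives the fourth-moment bound. ∎

## Appendix B: Spread of the recovery variable

*Proof of Lemma 3.* Let $(x,y)$ and $(\tilde x,\tilde y)$ be independent copies of a tame solution. Then

$$
(\operatorname{Var}y)'=-2\varepsilon d\operatorname{Var}y+\varepsilon B\,\mathbb E[(y-\tilde y)(x-\tilde x)].\tag{B1}
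$$

We show that for each $\eta>0$ there is an integer $n$ such that the last expectation is at most $C\eta$ for all $t\ge n$ and small $\varepsilon$. This suffices, because the interval $[0,n]$ contributes only $O(\varepsilon n)$ to the variance.

Replace $y-\tilde y$ by its value $\Delta_0$ at time $t-n$. The error is $O(\varepsilon n)$. Given the two states at that time, the expectation of $\Delta_0(x-\tilde x)$ depends only on the separate laws of the two evolutions. We may therefore couple them as we wish.

Use independent noises until $x=\tilde x$, and a common noise afterwards. Such a weak solution exists because the coefficients in Eq. (6) are continuous. Weak uniqueness identifies its marginals.

After the meeting, $\xi-\tilde\xi$ is $C^1$, and its derivative at any zero is $-(y-\tilde y)/\sigma(x)$. So $\Delta_0(x-\tilde x)\le0$ at time $t$, provided that the copies have met and $y-\tilde y$ has kept its strict sign. Three events remain.

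1. The event $|\Delta_0|\le\eta$ contributes at most $C\eta$.

2. The event that $|\Delta_0|>\eta$ but $y-\tilde y$ reaches zero has probability $O(\varepsilon n/\eta)$.

3. The event that the copies do not meet has probability at most $C/R^2+(1-p_R)^{n/2}$ for each $R$, where $p_R>0$ is independent of $\varepsilon$ and $\ell$.

To verify the third bound, note that the drifts in Eq. (6) are uniformly bounded on compact sets. By Girsanov's theorem, independent copies starting in the ball of radius $R$ meet within unit time with probability at least some $p_R>0$. By Markov's inequality, except with probability $C/R^2$, both copies lie in this ball at the start of at least half of the $n$ unit intervals. The Markov property gives the bound.

By Eq. (13), an event of probability $p$ contributes at most $C\sqrt p$ to the expectation. Choose $R$ large, then $n$ large, and then $\varepsilon$ small. ∎
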